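# A Short Proof of Public Coin Verification for Label-Invariant Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier samples from an unknown distribution $D$ over $[N]$, and an untrusted prover claims that $D$ is close to a label-invariant property. Herman [RANDOM 2024] showed that such claims can be checked by a 2-message *public-coin* protocol, with verifier complexity $\widetilde O(N^{2/3})$ and prover complexity $\widetilde O(N)$.

We give a short, self-contained proof of this theorem. The prover estimates the probabilities of a random subset of the domain, and the verifier checks all the estimates with a single $\chi^2$ test. Sorting them and repeating each one about $N^{1/3}$ times recovers $D$ up to relabeling, except for its largest entries, which the verifier reads from its own sample. The analysis applies directly to arbitrary distributions and to a prover that only has samples.

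## 1 Introduction

How many samples does it take to check someone else's analysis of a distribution? Chiesa and Gur [CG18] formalized this question using interactive proofs. Herman and Rothblum [HR22, HR23] studied it for *label-invariant* properties, such as having a given entropy or support size. Approximating the distance from such a property without help can require $\Omega(N/\log N)$ samples [VV11], whereas their verifier uses $\widetilde O(\sqrt N)$. That verifier sends samples to the prover and keeps some of its coins secret.

In a *public-coin* protocol, the verifier sends only coin tosses, and draws its samples after the conversation ends. Herman [Her24] showed that sublinear verification remains possible under this restriction. The purpose of this paper is to simplify the proof of that result.

### 1.1 This Work: One Test on a Random Subset

Distances are measured in total variation. A property $\mathcal P=(\mathcal P_N)$ is label-invariant if each set $\mathcal P_N$ of distributions over $[N]$ is closed under permutations of $[N]$.

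**Theorem 1.1** (Main theorem of [Her24])**.** *Let $\mathcal P$ be a label-invariant property with a doubly-efficient approximate decision procedure (Definition 3.3). There is a 2-message public-coin protocol in which both parties receive $N$, parameters $0\le\varepsilon_c<\varepsilon_f\le1$, and sample access to a distribution $D$ over $[N]$. With $\rho=\varepsilon_f-\varepsilon_c$, it satisfies:*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$ and the prover is honest, the verifier accepts with probability at least $2/3$.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, then against every prover the verifier rejects with probability at least $2/3$.*
- *Efficient prover: the honest prover uses $\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$ samples and time.*
- *Efficient verification: the communication, and the verifier's samples and time, are $\widetilde O(N^{2/3})\cdot\mathsf{poly}(1/\rho)$.*

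Any smaller constant error is obtained by enlarging the numerical constants in the proof. The proof also gives explicit sample bounds: $O(N/\rho^2)$ for the prover and $O(N^{2/3}/\rho^2+N^{1/3}/\rho^4)$ for the verifier.

**Comparison with Herman [Her24].** We keep two of Herman's ideas: the prover *tags* random domain elements with their probabilities, and the verifier learns large probabilities by itself. Herman's verifier then groups the tags into buckets. In each bucket it runs a two-way and a three-way collision test, which together show that the bucket is nearly uniform, following Batu and Canonne [BC17]. Sparse buckets and tiny tags need their own arguments. The analysis assumes that $D$ has no heavy elements and that the honest prover knows $D$ exactly, and these assumptions are removed separately, with details referred to [HR22, HR23].

Our protocol has one test, and it needs neither assumption. A four-term error bound replaces the bucket analysis: one term each for the verifier's sample, the prover's tags, the random subset, and normalization. Buckets appear only at the end, as the input format of the decision procedure.

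**Comparison with Chiesa and Gur [CG18].** Their prover sends the whole distribution, and their verifier runs an identity test on it. Our protocol does this on a $1/\ell$ fraction of the domain. For constant $\rho$ it uses $\widetilde O(N/\ell)$ communication and $O(\sqrt{N\ell})$ samples. Taking $\ell=1$ gives their bounds, and $\ell\approx N^{1/3}$ gives Herman's. We do not improve the exponent $2/3$.

### 1.2 Further Related Works

Learning in $\chi^2$-divergence and then applying a $\chi^2$ test is the method of Acharya, Daskalakis and Kamath [ADK15], and our statistic is a two-sample form of theirs. The bound on the add-one estimator in Claim 4.2 is known [KOPS15, ADK15]. Claim 4.4 uses the standard method of bounding a one-dimensional transport distance by integrating over thresholds (see [BL19]). The passage from histograms to properties follows [HR22, Her24]. We prove each of these steps in the form we need. Our contribution is their combination into a direct proof.

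The only other treatment of Herman's protocol that we know is by Du, Dwork, Tankala and Zhang [DDTZ26]. They make it differentially private, retaining its collision tests and its passage from tags to properties.

## 2 Technical Overview

Let $D^\downarrow$ be the vector of probabilities of $D$ in non-increasing order. It is a relabeling of $D$, so it is enough for the verifier to learn $D^\downarrow$.

**The communication phase.** The verifier chooses a random set $S$ that contains each element with probability $1/\ell$. The prover sends an estimate of $D(x)$ for each $x\in S$.

**Checking the tags.** This is an identity test on $N/\ell$ elements, which calls for about $\sqrt{N/\ell}$ samples inside $S$. Roughly one sample in $\ell$ lands there, so about $\sqrt{N\ell}$ samples suffice. This matches the communication $N/\ell$ when $\ell=N^{1/3}$.

**Sorting and stretching.** For every threshold $t$, about a $1/\ell$ fraction of the elements with probability above $t$ lie in $S$. So sorting the tags and repeating each one $\ell$ times should reproduce $D^\downarrow$. This fails only on an initial segment of length $O(\ell)$, for constant accuracy. The verifier's own sample is accurate on a segment that short.

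## 3 Preliminaries

We write $\Delta(P,Q)=\frac12\|P-Q\|_1$ and $\Delta(P,\mathcal P)=\inf_{Q\in\mathcal P_N}\Delta(P,Q)$. For a vector $y$, let $y^\downarrow$ be its non-increasing rearrangement. The notation $\widetilde O$ hides polylogarithmic factors in $N$ and the inverse accuracy.

If $A$ is the empirical distribution of $m$ samples from $D$, then
$$\mathbb E\,(A(x)-D(x))^2\le D(x)/m. \tag{1}$$

**Fact 3.1.** *For vectors $y,z$ of equal length and $p\in\{1,2\}$, we have $\|y^\downarrow-z^\downarrow\|_p\le\|y-z\|_p$.*

*Proof.* If $y_i\ge y_j$ and $z_i<z_j$, then by convexity, swapping $z_i$ and $z_j$ does not increase $|y_i-z_i|^p+|y_j-z_j|^p$. Order the coordinates so that $y$ is sorted, and sort $z$ by such swaps. □

The remaining definitions are used only in Section 4.3.

**Definition 3.2** (Bucket histogram)**.** *The $\tau$-buckets of a distribution $Q$ over $[N]$ are as follows. One bucket holds the elements with $Q(x)<\tau/N$. The other elements are grouped by the integer $j$ for which $(1+\tau)^j\le NQ(x)<(1+\tau)^{j+1}$. The $\tau$-histogram lists the masses of these $O(\tau^{-1}\log(N/\tau))$ buckets.*

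The hypothesis on $\mathcal P$ appears in two forms in [Her24]: as distance estimation in Section 2, and as a membership test in Definition 4.16. We allow either.

**Definition 3.3** (Doubly-efficient approximate decision procedure)**.** *Such a procedure is a polynomial-time algorithm $\mathsf{Dec}$ that receives $N$, an accuracy $\sigma$, and the $\tau$-histogram of a distribution $Q$. Here $\tau\le\sigma$ and $1/\tau\le\mathsf{poly}(\log N,1/\sigma)$, and all numbers have $\mathsf{poly}(\log N,1/\sigma)$ bits. One of the following must hold.*

- *(a) $\mathsf{Dec}$ outputs $\Delta(Q,\mathcal P)$ up to additive error $\sigma$.*
- *(b) $\mathsf{Dec}$ accepts if $Q\in\mathcal P$ and rejects if $\Delta(Q,\mathcal P)>\sigma$. Also, given an explicit $Q$, one can find in time $\widetilde O(N)\cdot\mathsf{poly}(1/\sigma)$ the bucket sizes and masses of some $G\in\mathcal P$ with $\Delta(Q,G)\le\Delta(Q,\mathcal P)+\sigma$.*

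The search requirement in (b) is implicit in [Her24], whose honest prover must also produce a nearby member of $\mathcal P$. We use its time bound only for the honest prover's running time.

## 4 Public Coin Protocol for the Sorted Distribution

**Theorem 4.1.** *Let $1/\delta$ be a positive integer and let $\ell\le N$ be a power of two. For every distribution $D$ over $[N]$, the verifier in Protocol 4.1.1 either rejects or outputs a distribution $R$ over $[N]$, and:*

- **Completeness.** *If the prover is honest, the verifier rejects with probability at most $0.1$.*
- **Soundness.** *For every prover, the probability that the verifier outputs $R$ with $\Delta(R,D^\downarrow)>85\delta$ is at most $0.2$.*

*The communication is $\widetilde O(N/\ell)$. The verifier takes $2m=O(\sqrt{N\ell}/\delta^2+\ell/\delta^4)$ samples, runs in time $\widetilde O(N/\ell+m)$, and outputs $R$ as a list of runs of equal entries. The honest prover takes $O(N/\delta^2)$ samples and $\widetilde O(N/\delta^2)$ time.*

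For a nonnegative vector $y$, let $\mathrm{str}(y)$ be the sequence obtained by sorting $y$ in non-increasing order, repeating each entry $\ell$ times, and appending infinitely many zeros. Set
$$n=\frac{20N}{\delta^2},\qquad M=n+N,\qquad \theta=\frac{\delta^2}{\ell},\qquad k=\frac{20}{\theta},\qquad m=\left\lceil\frac{2000\sqrt{N\ell}}{\delta^2}\right\rceil+\frac{k}{\delta^2}.$$

> **Protocol 4.1.1: Sorted Distribution Retrieval**
>
> 1. V: split $\{1,\dots,\ell\lceil N/\ell\rceil\}$ into consecutive blocks of length $\ell$. Pick one element of each block, uniformly and independently, and send the coins used. Let $S$ be the set of picked elements that lie in $[N]$.
> 2. P: draw $n$ samples from $D$, and let $c_x$ be one plus the number of occurrences of $x$. Send $(c_x)_{x\in S}$.
> 3. V: reject unless every $c_x$ is in $\{1,\dots,M\}$, and define the *tags* $q(x)=c_x/M$ for $x\in S$. Draw two independent samples of size $m$ from $D$, with empirical distributions $A$ and $B$. Reject if
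> $$Z=\sum_{x\in S}\frac{(A(x)-q(x))(B(x)-q(x))}{q(x)}>2\theta .$$
> 4. V: for $i\in[N]$, set $r_i=A^\downarrow_i$ if $i\le k$, and $r_i=\mathrm{str}(q)_i$ otherwise. Output $R=r/\|r\|_1$.

The output is well defined because $r_1>0$. The complexity bounds follow from $|S|\le 2N/\ell$ and the fact that $r$ has at most $k+|S|+1$ runs. The verifier stores only the nonzero entries of $A$ and $B$, and computes $Z$ in quasi-linear time by adding its terms along a balanced tree.

The statistic $Z$ estimates the error of the tags,
$$\chi=\sum_{x\in S}\frac{(D(x)-q(x))^2}{q(x)} .$$
Proposition A.1, a variance computation, shows that for every $S$ and every choice of tags, with probability at least $0.95$ over $A$ and $B$,
$$|Z-\chi|\le(\chi+\theta)/2. \tag{2}$$

### 4.1 Protocol 4.1.1 is Complete

The honest tags are the restriction to $S$ of the distribution $Q(x)=c_x/M$ on $[N]$.

**Claim 4.2.** $\displaystyle\mathbb E\sum_{x\in[N]}\frac{(D(x)-Q(x))^2}{Q(x)}\le\frac{\delta^2}{20}.$

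*Proof.* If $X\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb E\frac1{1+X}=\int_0^1(1-p+pt)^n\,dt\le\frac1{(n+1)p}$. Hence $\mathbb E[D(x)^2/Q(x)]\le MD(x)/(n+1)$ for every $x$. The sum in the claim equals $\sum_xD(x)^2/Q(x)-1$, so its expectation is at most $\frac M{n+1}-1\le\frac Nn$. □

The set $S$ is independent of $Q$ and contains each element with probability $1/\ell$, so $\mathbb E\chi\le\theta/20$. By Markov's inequality, $\chi\le\theta$ with probability at least $0.95$. If (2) also holds, then $Z\le2\theta$. This proves completeness.

### 4.2 Protocol 4.1.1 is Sound

We first show that accepted tags are accurate, and then that accurate tags determine all but the first $k$ entries of $D^\downarrow$.

**Claim 4.3.** *If (2) holds, $\ell D(S)\le20$, and the verifier does not reject, then $\ell\sum_{x\in S}|D(x)-q(x)|\le25\delta$.*

*Proof.* We have $\chi-(\chi+\theta)/2\le Z\le2\theta$, so $\chi\le5\theta$. Fix $x\in S$ and put $e=|D(x)-q(x)|$. By the AM-GM inequality,
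$$2e\le\delta q(x)+\frac{e^2}{\delta q(x)} .$$
Since $\delta q(x)\le\delta D(x)+e$, this gives $e\le\delta D(x)+e^2/(\delta q(x))$. Summing over $S$ and multiplying by $\ell$ yields the bound $\delta\ell D(S)+\ell\chi/\delta\le25\delta$. □

Let $u$ be $D^\downarrow$ followed by zeros, and let $v=\mathrm{str}\big((D(x))_{x\in S}\big)$.

**Claim 4.4.** *With probability at least $0.9$ over $S$, both $\ell D(S)\le20$ and $\sum_{i>k}|u_i-v_i|\le40\delta$.*

*Proof.* For $t>0$, let $U_t=\{x:D(x)>t\}$. The number of entries above $t$ is $f(t)=|U_t|\le1/t$ in $u$, and $g(t)=\ell|S\cap U_t|$ in $v$. The count $|S\cap U_t|$ is a sum of independent indicators, one per block, with total mean $f(t)/\ell$. Therefore $g(t)$ has mean $f(t)$ and variance at most $\ell f(t)\le\ell/t$, and
$$\mathbb E\int_0^\theta|f(t)-g(t)|\,dt\le\int_0^\theta\sqrt{\ell/t}\;dt=2\sqrt{\ell\theta}=2\delta .$$
Also, $\mathbb E[\ell D(S)]=1$. By Markov's inequality, with probability at least $0.9$ the integral is at most $40\delta$ and $\ell D(S)\le20$.

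In that case $u$ and $v$ are non-increasing sequences with sums at most $20$, so $u_i,v_i\le20/k=\theta$ for all $i>k$. The sets $\{i:u_i>t\}$ and $\{i:v_i>t\}$ are initial segments of lengths $f(t)$ and $g(t)$. Hence
$$\sum_{i>k}|u_i-v_i|=\int_0^\theta\sum_{i>k}\big|\mathbf 1[u_i>t]-\mathbf 1[v_i>t]\big|\,dt\le\int_0^\theta|f(t)-g(t)|\,dt\le40\delta .\qquad\square$$

*Proof of soundness.* By (1), $\mathbb E\big[\sqrt k\,\|A-D\|_2\big]\le\sqrt{k/m}\le\delta$. So with probability at least $0.95$,
$$\sqrt k\,\|A-D\|_2\le20\delta. \tag{3}$$
The tags are fixed before $A$ and $B$ are drawn. Thus, for every prover, (2), (3) and the conclusion of Claim 4.4 hold together with probability at least $0.8$.

Suppose that they hold and the verifier does not reject. Apply Cauchy–Schwarz to the first $k$ coordinates, the triangle inequality to the rest, and then Fact 3.1:
$$\begin{aligned}
\|r-D^\downarrow\|_1&\le\sqrt k\,\|A^\downarrow-D^\downarrow\|_2+\|\mathrm{str}(q)-v\|_1+\sum_{i>k}|v_i-u_i|\\
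&\le\sqrt k\,\|A-D\|_2+\ell\sum_{x\in S}|q(x)-D(x)|+\sum_{i>k}|v_i-u_i|\\
&\le20\delta+25\delta+40\delta .
\end{aligned}$$
Finally, normalization moves $r$ by $\|R-r\|_1=\big|1-\|r\|_1\big|\le\|r-D^\downarrow\|_1$. Hence $\Delta(R,D^\downarrow)\le\|r-D^\downarrow\|_1\le85\delta$, which completes the proof of Theorem 4.1. □

### 4.3 From the sorted distribution to property verification

*Proof of Theorem 1.1.* Set $\sigma=\rho/10$ and $\delta=1/\lceil85/\sigma\rceil$. Run Protocol 4.1.1 with $\ell$ the largest power of two not exceeding $N^{1/3}$, and reject if it rejects.

Call an output $R$ *good* if $\Delta(R,D^\downarrow)\le\sigma$. By Theorem 4.1, the honest prover leads to a good output with probability at least $0.7$. Any prover leads to an output that is not good with probability at most $0.2$. By label-invariance, $\Delta(D^\downarrow,\mathcal P)=\Delta(D,\mathcal P)$. It remains to decide from a good $R$, under each form of Definition 3.3.

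**Form (a).** The verifier runs $\mathsf{Dec}$ on the histogram of $R$, and accepts if the result is at most $\varepsilon_c+5\sigma$. For good $R$ the result is within $2\sigma$ of $\Delta(D,\mathcal P)$, so the decision is correct.

**Form (b).** The prover applies the search algorithm to its estimate $Q$, obtaining the bucket sizes and masses of some $G\in\mathcal P$, and appends them to its message. The verifier checks that the sizes are positive integers summing to $N$, and that the masses are nonnegative and sum to $1$. It forms the sorted distribution $H$ that spreads each mass evenly over the stated number of elements. It accepts if $\mathsf{Dec}$ accepts the histogram of $H$ and $\Delta(H,R)\le\varepsilon_c+5\sigma$.

If $R$ is good and the verifier accepts, then
$$\Delta(D,\mathcal P)\le\Delta(D^\downarrow,R)+\Delta(R,H)+\Delta(H,\mathcal P)\le\varepsilon_c+7\sigma<\varepsilon_f .$$
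This proves soundness.

For completeness, averaging $G$ within its buckets preserves its histogram, so $\mathsf{Dec}$ accepts. Averaging changes each $G(x)$ by at most $\tau G(x)+\tau/N$, so Fact 3.1 gives $\Delta(H,G^\downarrow)\le\tau\le\sigma$. By Cauchy–Schwarz, $\|D-Q\|_1^2$ is at most the sum in Claim 4.2. Markov's inequality then gives $\Delta(D,Q)\le\sigma$ with probability at least $0.99$. In that case $\Delta(G,D)\le\Delta(Q,\mathcal P)+2\sigma\le\varepsilon_c+3\sigma$. For good $R$, Fact 3.1 now yields
$$\Delta(H,R)\le\Delta(H,G^\downarrow)+\Delta(G,D)+\Delta(D^\downarrow,R)\le\varepsilon_c+5\sigma .$$
The verifier therefore accepts with probability at least $0.69$.

In both forms the protocol has two messages, the extra communication is $\mathsf{poly}(\log N,1/\rho)$, and the histograms and $\Delta(H,R)$ are computed directly from lists of runs. The complexity bounds follow from Theorem 4.1. □

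## A Analysis of the Test

**Proposition A.1.** *Fix $S\subseteq[N]$ with $|S|\le2N/\ell$, and tags with $q(x)\ge1/M$ for all $x\in S$. Then Inequality (2) holds with probability at least $0.95$ over $A$ and $B$.*

*Proof.* For vectors indexed by $S$, write $\langle y,z\rangle=\sum_{x\in S}y(x)z(x)/q(x)$. Put $d=D-q$, $a=A-D$ and $b=B-D$, all restricted to $S$. Then $\chi=\langle d,d\rangle$ and
$$Z-\chi=\langle a,d\rangle+\langle d,b\rangle+\langle a,b\rangle .$$
The vectors $a$ and $b$ are independent with mean zero, so these three terms are uncorrelated.

For fixed $y$, the quantity $\langle A,y\rangle$ is an average of $m$ independent copies of a variable that equals $y(X)/q(X)$ if $X\in S$ and $0$ otherwise, where $X\sim D$. Therefore
$$\mathbb E\langle a,y\rangle^2\le\frac1m\sum_{x\in S}\frac{D(x)\,y(x)^2}{q(x)^2}. \tag{4}$$
Let $K$ be the Euclidean norm of $(D(x)/q(x))_{x\in S}$, which also bounds each entry. Taking $y=d$ in (4) gives $\mathbb E\langle a,d\rangle^2\le K\chi/m$, and the same holds for $\langle d,b\rangle$. Taking $y=b$ and averaging over $b$ using (1) gives $\mathbb E\langle a,b\rangle^2\le K^2/m^2$.

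To bound $K$, write $D/q=1+d/q$, and use $q\ge1/M$ and $|S|\le M\theta$:
$$K\le\sqrt{|S|}+\sqrt{M\chi}\le\sqrt{2M(\chi+\theta)}\le(\chi+\theta)\sqrt{2M/\theta}.$$
Since $2M/\theta\le42N\ell/\delta^4$, the choice of $m$ gives $K/m\le(\chi+\theta)/300$. Consequently,
$$\mathbb E(Z-\chi)^2\le\frac{2K\chi}m+\frac{K^2}{m^2}\le\frac{(\chi+\theta)^2}{100}.$$
By Chebyshev's inequality, (2) fails with probability at most $0.04$. □
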